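\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Esp}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\hE}{\widehat{E}}

\title{\bf Expectiles of subordinated Gaussian processes:\\ a short proof of the Bahadur representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the Bahadur representation, due to Coeurjolly and Kortas, for the sample expectiles of a function of a stationary Gaussian sequence with short or long memory. The estimating function of an expectile is itself convex or concave. The slope of its chord between the true and the sample expectile is therefore trapped between the slopes of two chords with fixed endpoints, and the weak law of large numbers at three points gives the linearization. The proof uses differentiability and the Hermite rank only at the true expectile.
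\end{abstract}

\section{Introduction}

The Hurst exponent of a fractional Brownian motion (fBm) is often estimated by filtering the path at several scales and regressing the logarithm of a summary statistic on the logarithm of the scale. The statistic may be an empirical moment \citep{C01} or, when outliers are a concern, a sample quantile \citep{C08}. For rounded data, \citet{CK} proposed the expectiles of \citet{NP}. The theory of their estimator rests on a Bahadur representation (their Theorem~1): for a function of a stationary Gaussian sequence with polynomially decaying correlations, the error of the sample expectile is an empirical mean plus a negligible remainder.

The obstacle to such a result is the kink in the estimating function, which rules out the usual Taylor expansion. Several ways around it are known. \citet{CK} use the lemma of \citet{Ghosh}, which was designed for quantiles. For independent data, \citet{HK} verify the conditions of a general theorem of \citet{Arcones} on M-estimators. \citet{KZ} prove that the expectile functional is quasi-Hadamard differentiable and apply a functional delta method to weakly dependent data. The method of \citet{HP} for minimizers of convex criteria is also available. A more direct route, taken for instance by \citet{LS}, is to linearize each summand and to bound the proportion of observations that cross the kink. Among other recent results, \citet{FHM} obtain a representation for residuals of conditional scale models, and \citet{LZW} treat online and sample expectiles of long-memory linear processes. The latter authors also cite a 2026 study of sample expectiles under short- and long-range dependence, which we have not seen.

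In this paper, we use the fact that a function made of two linear pieces is convex or concave. Its chord slopes are then monotone, and this monotonicity replaces all estimates near the kink. The ingredients are classical. Convexity of the estimating function underlies the coherence of expectiles \citep{BKMR} and their computation by Newton's method \citep{DSU}. The bounds on its slopes are standard (see e.g.\ \citealp[Section~2.1]{LZW}). Trapping a slope between two fixed chords is the usual way to show that derivatives of convergent convex functions converge (cf.\ \citealp[Theorems~24.5 and~25.7]{Rock}). Our contribution is the observation that these facts, with one variance bound, already give the whole theorem. We have not found this argument in the literature on expectiles.

Section~2 contains the theorem, its proof and a comparison with the earlier arguments. Section~3 recalls how the theorem applies to the estimation of the Hurst exponent.

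\section{Sample expectiles of subordinated Gaussian processes}

\subsection{Notation}

Let $\{Y_i\}_{i\geq1}$ be a centered stationary Gaussian sequence with variance~1 and correlation function $\rho$. Let $Y\sim\mathcal N(0,1)$ and let $h$ be a measurable function with $\Esp h(Y)^2<\infty$. We leave aside the case of a constant $h(Y)$, where there is nothing to prove. Fix $p\in(0,1)$ and put
$$
g(x):=|p-\I_{x\leq0}|\,x,\qquad
\psi_n(\theta):=\frac1n\sum_{i=1}^n g(h(Y_i)-\theta),\qquad
\psi(\theta):=\Esp\, g(h(Y)-\theta).
$$
The function $g$ is continuous, with slope $1-p$ to the left of $0$ and slope $p$ to the right. Averaging gives the following two properties, where $m:=\min(p,1-p)>0$.
\begin{itemize}
\item[(a)] Every chord of $\psi_n$ or of $\psi$ has its slope in $[-1,-m]$.
\item[(b)] $\psi_n$ is convex if $p\geq1/2$ and concave if $p\leq1/2$.
\end{itemize}
By (a), each of $\psi$ and $\psi_n$ has exactly one zero. These zeros are the $p$th expectile $E$ of $h(Y)$ and the sample expectile $\hE$. This agrees with the definition by asymmetric least squares, since $-2\psi$ is the derivative of $\theta\mapsto\Esp\big[|p-\I_{h(Y)\leq\theta}|(h(Y)-\theta)^2\big]$, and likewise for $\psi_n$.

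The Hermite polynomials $(H_k)_{k\geq0}$ form an orthogonal basis of $L^2(\mathcal N(0,1))$ and satisfy
\begin{equation}\label{orth}
\Esp[H_k(Y_i)H_l(Y_j)]=\I_{k=l}\;k!\,\rho(i-j)^k
\end{equation}
(see e.g.\ \citealp[Propositions~1.4.2 and~2.2.1]{NoPe}). Put $c_k(\theta):=\Esp[g(h(Y)-\theta)H_k(Y)]$. The Hermite rank $\tau(\theta)$ is the least $k\geq1$ such that $c_k(\theta)\neq0$. Thus, in $L^2$,
$$
g(h(Y)-\theta)-\psi(\theta)=\sum_{k\geq\tau(\theta)}\frac{c_k(\theta)}{k!}H_k(Y).
$$

\subsection{Main result}

We work under the following assumption.

\medskip
\noindent\textbf{[D(h,p)]}\quad $\Esp h(Y)^2<\infty$ and $\psi$ is differentiable at $E$.
\medskip

\noindent By (a), $\psi'(E)\leq-m<0$. The proof does not need the value of this derivative. We record it for comparison with \citet{CK}: differentiating from the right under the expectation, by bounded convergence, gives $\psi'(E)=-\Esp|p-\I_{h(Y)\leq E}|$. The same argument applied on both sides shows that $\psi$ is differentiable when $h(Y)$ has no atom.

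\begin{theorem}\label{thm}
Assume \textbf{\upshape[D(h,p)]} and $\rho(i)=\mathcal O(|i|^{-\alpha})$ for some $\alpha>0$, and let $\tau=\tau(E)$. Then
\begin{equation}\label{bahadur}
\hE-E=-\frac{\psi_n(E)}{\psi'(E)}+o_P(r_n),
\qquad\text{where}\quad
r_n=\begin{cases}
n^{-1/2}&\text{if }\alpha\tau>1,\\
n^{-1/2}(\log n)^{1/2}&\text{if }\alpha\tau=1,\\
n^{-\alpha\tau/2}&\text{if }\alpha\tau<1.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
For each fixed $\theta$, \eqref{orth} and $|\rho|\leq1$ give the usual variance bound
$$
\Var\psi_n(\theta)
=\frac1{n^2}\sum_{i,j=1}^n\sum_{k\geq\tau(\theta)}\frac{c_k(\theta)^2}{k!}\rho(i-j)^k
\leq\frac{\Var g(h(Y)-\theta)}{n}\sum_{|i|<n}|\rho(i)|^{\tau(\theta)}.
$$
The right-hand side tends to $0$, and it is $\mathcal O(r_n^2)$ for $\theta=E$. Since $\Esp\psi_n(\theta)=\psi(\theta)$ and $\psi(E)=0$,
\begin{equation}\label{lln}
\psi_n(\theta)\stackrel{P}{\longrightarrow}\psi(\theta)\ \text{ for each }\theta,
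\qquad\text{and}\qquad \psi_n(E)=\mathcal O_P(r_n).
\end{equation}

Consider the chord slopes
$$
S_n(t):=\frac{\psi_n(E+t)-\psi_n(E)}{t},\qquad S(t):=\frac{\psi(E+t)-\psi(E)}{t}\qquad(t\neq0).
$$
By (b), $S_n$ is monotone on $\RR\setminus\{0\}$, hence on $\RR$ if we set $S_n(0):=S_n(0+)$. Let $d_n:=\hE-E$. The equation $\psi_n(\hE)=0$ reads
\begin{equation}\label{exact}
d_n=-\frac{\psi_n(E)}{S_n(d_n)}.
\end{equation}
As $S_n\leq-m$ by (a), it follows that $d_n\to0$ in probability.

Given $\varepsilon>0$, fix $\delta>0$ such that $S(-\delta)$ and $S(\delta)$ lie in the open interval $J=(\psi'(E)-\varepsilon,\psi'(E)+\varepsilon)$. By \eqref{lln} at the three points $E$ and $E\pm\delta$, with probability tending to~1 we have
$$
S_n(-\delta)\in J,\qquad S_n(\delta)\in J\qquad\text{and}\qquad -\delta\leq d_n\leq\delta.
$$
On this event $S_n(d_n)\in J$, because $S_n$ is monotone. Hence $S_n(d_n)\to\psi'(E)\neq0$ in probability, and \eqref{exact} becomes
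\begin{equation}\label{mult}
\hE-E=-\frac{\psi_n(E)}{\psi'(E)}\,\big(1+o_P(1)\big).
\end{equation}
Since $\psi_n(E)=\mathcal O_P(r_n)$, this proves \eqref{bahadur}.
\end{proof}

\begin{remark}
Theorem~\ref{thm} contains Theorem~1 of \citet{CK}. Those authors assume that $\rho(i)\sim\kappa|i|^{-\alpha}$, that $\psi$ is continuously differentiable near $E$, and that the Hermite rank depends neither on $\theta$ nor on $p$. For $\alpha\tau=1$ they state the larger rate $n^{-1/2}\log n$. (In their arXiv version, the condition of the third case is misprinted as $\alpha\tau>1$.) They also suggest that the smallest rank over a neighborhood of $E$ could replace the constant rank. This follows from Theorem~\ref{thm}, since $\tau(E)$ is at least that smallest rank.
\end{remark}

\begin{remark}
The Gaussian structure is used only to obtain \eqref{lln}. Thus \eqref{mult} holds for any identically distributed integrable observations, provided that $\psi$ is differentiable at $E$ and that $\psi_n(\theta)\to\psi(\theta)$ in probability for each $\theta$.
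\end{remark}

As in \citet{CK}, asymptotic normality follows in the short-memory case.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm}, if $\alpha\tau>1$ then
$$
\sqrt n\,(\hE-E)\stackrel{d}{\longrightarrow}\mathcal N\Big(0,\frac{v}{\psi'(E)^2}\Big),
\qquad v:=\sum_{i\in\ZZ}\sum_{k\geq\tau}\frac{c_k(E)^2}{k!}\rho(i)^k .
$$
\end{corollary}

\begin{proof}
Let $f(Y)$ be centered and square integrable, with Hermite rank $\tau$, and suppose that $\sum_i|\rho(i)|^\tau<\infty$. The theorem of \citet{BM} states that $n^{-1/2}\sum_{i\leq n}f(Y_i)$ then has a centered normal limit, whose variance is the sum of the autocovariances of $\{f(Y_i)\}$ over all lags. Apply it to $f=g(h(\cdot)-E)$ and use \eqref{bahadur}.
\end{proof}

\subsection{Comparison with earlier proofs}

The variance bound leading to \eqref{lln} is also the first step in \citet{CK}, and it is the source of the rate $r_n$. The simplification concerns everything after it.

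\citet{CK} go on to invert the events $\{\hE\leq E+yr_n\}$ and to study the rescaled increments $r_n^{-1}\{\psi_n(E+yr_n)-\psi_n(E)\}$. This takes a second Hermite expansion, whose coefficients depend on $n$, and a passage to the limit in that expansion. Ghosh's lemma then turns the resulting estimates into convergence in probability. None of these steps appears above, because $\delta$ does not depend on $n$.

The method of \citet{HP} also relies on convexity, but on that of the criterion, which amounts to monotonicity of $\psi_n$. It takes as input a quadratic expansion of the criterion at scale $r_n$, and then applies a uniform convergence lemma and a lemma on the nearness of minimizers. Property (b) is convexity or concavity one derivative higher, and it makes the local expansion unnecessary. Nor do we need a general theorem on M-estimators, as in \citet{HK}, or a limit theorem for the empirical process, as in \citet{KZ}.

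The closest argument is the direct linearization, as in \citet{LS}. In the present notation it splits $S_n(d_n)$ into a term involving the empirical distribution function at $E$ and a remainder due to the observations between $E$ and $\hE$. One then needs a pointwise bound for that remainder, a law of large numbers for indicators, and control of the empirical mass of a random interval. To start from the hypothesis of \citet{CK}, one must also deduce that $h(Y)$ has no atom at $E$ when $p\neq1/2$. The monotonicity of $S_n$ replaces these four steps, and no distribution function enters the proof.

\section{Application to the estimation of the Hurst exponent}

We end by recalling how \citet{CK} use the representation. Let $B_H$ be a fBm with exponent $H\in(0,1)$, observed at times $1,\dots,n$. Let $(a_0,\dots,a_\ell)$ be a nonzero filter with $\sum_qa_q=\sum_qqa_q=0$. For $j=1,\dots,M$, where $M\geq2$, put
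$$
X^{(j)}_i:=\sum_{q=0}^\ell a_qB_H(i-jq),\qquad j\ell<i\leq n.
$$
Then $X^{(j)}_i=s\,j^HY^{(j)}_i$, where $s>0$ does not depend on $j$, and $Y^{(j)}$ is a centered stationary Gaussian sequence with variance~1 and correlations $\mathcal O(|i|^{2H-4})$ \citep{C01}. Fix $\beta>0$ and let $T_j$ be the sample $p$th expectile of the $|X^{(j)}_i|^\beta$. The least squares estimator of $H$ is
$$
\widehat H:=\frac1{\beta\|A\|^2}\sum_{j=1}^MA_j\log T_j,
\qquad A_j:=\log j-\frac1M\sum_{k=1}^M\log k .
$$
Take $h=|\cdot|^\beta$, and write $\psi^{(j)}_n$ and $\hE_j$ for the estimating function and the sample expectile of the $h(Y^{(j)}_i)$, $j\ell<i\leq n$.

\begin{proposition}
As $n\to\infty$,
$$
\widehat H-H=-\frac{1}{\beta\|A\|^2E\,\psi'(E)}\sum_{j=1}^MA_j\,\psi^{(j)}_n(E)+o_P(n^{-1/2}).
$$
\end{proposition}

\begin{proof}
Since $h(Y)$ has no atom, \textbf{[D(h,p)]} holds, and $E>0$ because $\psi(0)>0$. Positive homogeneity of $g$ gives $T_j=(sj^H)^\beta\hE_j$. As $\sum_jA_j=0$ and $\sum_jA_j\log j=\|A\|^2$,
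$$
\widehat H-H=\frac1{\beta\|A\|^2}\sum_{j=1}^MA_j\log\frac{\hE_j}{E}.
$$
Theorem~\ref{thm} applies to each $\hE_j$ with $r_n=n^{-1/2}$, because $\alpha=4-2H>1$. In particular $\hE_j-E=\mathcal O_P(n^{-1/2})$, so $\log(\hE_j/E)=(\hE_j-E)/E+o_P(n^{-1/2})$. Substituting \eqref{bahadur} gives the result.
\end{proof}

\end{document}
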